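\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ba}{\overline{a}}
\newcommand{\bz}{\overline{z}}
\newcommand{\bl}{\overline{l}}
\newcommand{\bA}{\overline{A}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\bL}{\overline{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\bf Instrumental Variable Identification of Marginal Structural Mean Models in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
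\maketitle

\begin{abstract}
\citet{michael2020} showed that, on a fixed grid of time points, a time-varying instrumental variable identifies a marginal structural mean model if no unmeasured confounder modifies the instrument's additive effect on treatment. We ask what this condition delivers when treatment may change at any instant. For a treatment with finitely many levels, the mean outcome under a treatment path is identified if and only if every switch out of every level on the path lies on a cycle of switches whose rates the instrument affects. The effect of an irreversible treatment is thus identified on every grid but not in continuous time. When the model parameter is identified, its minimax error is of order $(\log\log n/\log n)^{1/2}$, and a weighted estimator attains this rate. If brief exposures have small individual effects, the rate is $\exp\{-\Theta(\sqrt{\log n\log\log n})\}$. For a dose that follows a diffusion the comparison is reversed: an additive shift in drift violates the discrete-time condition whenever there is unmeasured confounding, yet it identifies the model in continuous time.
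\end{abstract}

\section{Introduction}

\citet{michael2020} established that a time-varying instrumental variable (IV) can replace the sequential randomization assumption (SRA) in identifying a marginal structural mean model (MSMM) of \citet{robins1997}. Their key condition, independent compliance type, extends a point-exposure condition of \citet{wang2018} and leaves the dependence of treatment effects on unmeasured confounders unrestricted. Their estimator multiplies one signed weight per time point. In a two-state Markov example they find that its variance grows exponentially with the number of time points, even after stabilization. In many studies, however, that number is chosen by the analyst. Patients start and stop medication on any day, and follow-up is cut into months for convenience. Under SRA the grid is inessential, since the stabilized weights have a continuous-time counterpart \citep{roysland2011}. We ask whether the same is true of the IV approach.

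The answer depends on how treatment moves. For a treatment with finitely many levels, we give a necessary and sufficient condition for identification in terms of the graph of switches that the IV affects. For a binary treatment, the IV must affect both starting and stopping. We then determine the minimax rate of estimation, which is slower than every power of $n$ although the parameter is finite-dimensional, the IV is strong, and all treatment rates are bounded away from zero and infinity. Finally, we show that a binary IV acting additively on the drift of a continuously varying dose identifies the MSMM, in a model that the discrete-time theory excludes.

Earlier extensions of independent compliance type cover general marginal structural models \citep{tchetgen2018}, Cox models \citep{cui2023}, and non-binary instruments and doses \citep{chen2025,chen2026}. All of them assign treatment at finitely many fixed times. Continuous-time identification theory, such as that of \citet{roysland2011} and \citet{sun2022}, mostly assumes no unmeasured confounding. The continuous-time IV methods we know of restrict the outcome process. \citet{ying2023} posit a structural cumulative survival model. The closest work, by \citet{pennig2026}, treats stationary stochastic differential equations in which the confounder enters the outcome drift additively. Those authors obtain a controllability condition in the linear case and point out that IV assumptions need not survive discretization. Here the confounder may modify the treatment effect arbitrarily.

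Section \ref{sec:background} fixes notation and explains why the discrete-time weights have no limit. Section \ref{sec:identification} gives new weights and the identification theorem, and Section \ref{sec:converse} shows that its condition is necessary. Section \ref{sec:estimation} gives the minimax rates, Section \ref{sec:continuous} treats continuous doses, and Section \ref{sec:discussion} lists open questions. The appendices contain the proofs.

\section{Background}\label{sec:background}

Time runs over $[0,1]$. Until Section \ref{sec:continuous}, treatment takes values in a set $\mathcal A$ of $d\ge2$ levels and starts at level $0$. A directed graph $G$ on $\mathcal A$, without loops, lists the possible \emph{switches} $\alpha=(i,j)$, and every level can be reached from $0$. A treatment path $\ba$ is a right-continuous step function with switch times $0<t_1<\dots<t_N<1$ and switches $\alpha_1,\dots,\alpha_N\in G$. We put $t_0=0$ and call the differences $t_k-t_{k-1}$ \emph{gaps}. A switch is \emph{available} at time $t$ if it leaves $a_{t-}$. We write $\ba_{t-}$ for the history on $[0,t)$, $\tau_j(\ba)$ for the time spent at level $j$, and $\dist(\ba,\ba')$ for the length of time on which two paths differ. An event in braces stands for its indicator.

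Each path has a potential outcome $Y_{\ba}$, with mean $m(\ba)$. An MSMM is a model for $m$. Our running example is
\begin{equation}\label{eq:msmm}
m(\ba)=\sum_{j\in\mathcal A}\beta_j\,\tau_j(\ba),
\end{equation}
which for a binary treatment is the usual model linear in cumulative exposure, with slope $\beta_1-\beta_0$.

A \emph{rate} is a bounded measurable family $r^\alpha_t=r^\alpha_t(\ba_{t-})$ that vanishes when $\alpha$ is not available. Let $\mu$ be counting measure on sequences of switches times Lebesgue measure on their times, so that $\mu(N=k)\le d^k/k!$. By the formula of \citet{jacod1975}, the process whose switching intensities are a nonnegative rate $r$ has $\mu$-density
\begin{equation}\label{eq:jacod}
p_r(\ba)=\exp\Big(-\sum_\alpha\int_0^1r^\alpha_t\,dt\Big)\prod_{k=1}^N r^{\alpha_k}_{t_k}.
\end{equation}
Under SRA one weights by a ratio of two such densities. If the true intensities of available switches are known and bounded away from zero and infinity, the ratio has bounded variance and $\beta$ can be estimated at rate $n^{-1/2}$.

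With $T$ time points and a binary IV $Z_t$, \citet{michael2020} weight instead by
\[
\prod_{t=1}^T\frac{(-1)^{1-Z_t}}{f(Z_t\mid\text{observed past})\,\Delta_t(A_t)}.
\]
Here $\Delta_t(a)$ is the difference that $Z_t$ makes to the probability of $A_t=a$ given the past, and it is assumed not to depend on the unmeasured confounders. If the time points subdivide $[0,1]$ and the chance of a switch at each is at most $C/T$, then $|\Delta_t|\le C/T$. Every subject's weight is then at least $(T/C)^T$ in absolute value. A continuous-time theory therefore cannot be obtained by passing to the limit in these weights.

\section{Identification of causal model parameters in continuous time}\label{sec:identification}

We observe $n$ independent copies of $(\bA,\bZ,\bL,Y)$, where $\bZ$ is a binary step function with $Z_0=0$ and $\bL$ is a covariate process. An unobserved random element $U$ of a standard Borel space carries all sources of variation in the measured and unmeasured covariates. Thus $L_t$ is a function of $U$ and the treatment history through time $t$, and so is any time-varying unmeasured confounder. Both may respond to earlier treatment. Let $y(\ba,u)=\EE(Y_{\ba}\mid U=u)$, taken to be jointly measurable. Intensities are conditional on $U$ and the past of $(\bA,\bZ)$. A constant $M\ge4$ is fixed throughout.

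\begin{assumption}[Consistency, latent SRA and exclusion]\label{as:outcome}
$|Y_{\ba}|\le1$, $Y=Y_{\bA}$, and $\EE(Y\mid\bA,\bZ,U)=y(\bA,U)$.
\end{assumption}

\begin{assumption}[IV independence and positivity]\label{as:iv}
The IV and the treatment never jump together. The IV changes value with intensity $\rho_t(Z_{t-},\bA_{t-},\bL_{t-})\in[1/M,M]$.
\end{assumption}

\begin{assumption}[Independent compliance type]\label{as:ict}
An available switch $\alpha$ has intensity
\[
\lambda^\alpha_t(\bA_{t-},U)+Z_{t-}\,\delta^\alpha_t(\bA_{t-},\bL_{t-}),
\]
where $\lambda^\alpha_t$ and $\lambda^\alpha_t+\delta^\alpha_t$ lie in $[1/M,M]$.
\end{assumption}

\begin{assumption}[IV relevance]\label{as:relevance}
For a known subgraph $D\subseteq G$, available switches in $D$ have $|\delta^\alpha_t|\ge1/M$, and switches outside $D$ have $\delta^\alpha_t=0$.
\end{assumption}

\begin{assumption}[Continuity of the marginal mean]\label{as:mean}
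$|m(\ba)-m(\ba')|\le M\dist(\ba,\ba')$.
\end{assumption}

Assumption \ref{as:ict} is the condition on $\Delta_t$ with probabilities replaced by intensities. As in Figure 2 of \citet{michael2020}, earlier values of the IV have no direct effect on treatment. Some such restriction is needed here: the strict past of $\bZ$ determines $Z_{t-}$, so letting $\lambda$ depend on it freely would make the assumption empty. Assumption \ref{as:mean} holds under (\ref{eq:msmm}) and concerns only the population mean.

For fixed paths $\ba$ and $\bl$, let $Q(d\bz\mid\ba,\bl)$ be the law of the two-state Markov chain started at $0$ with rates $\rho_t(\cdot,\ba_{t-},\bl_{t-})$. By Jacod's formula applied to the pair $(\bA,\bZ)$, the law of $(U,\bA,\bZ)$ is
\begin{equation}\label{eq:law}
P_U(du)\,\mu(d\ba)\,Q(d\bz\mid\ba,\bl)\,p_{\lambda+z\delta}(\ba),
\end{equation}
where $\bl$ is the covariate path determined by $(\ba,u)$.

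The confounder enters $p_{\lambda+z\delta}$ in two ways. Each switch contributes a factor $\lambda+z\delta$, from which a contrast in $z$ removes $\lambda$. Each waiting period contributes $\exp(-\int\lambda)\exp(-\int z\delta)$, from which no contrast in $z$ removes $\lambda$. We therefore keep the confounded switches and use the IV to add unconfounded ones.

Let $v$ be a nonnegative rate, chosen by the analyst, that vanishes outside $D$. Put $c_k=v^{\alpha_k}_{t_k}/\delta^{\alpha_k}_{t_k}$, with $0/0=0$, and let $f_k$ be the transition probability of $Q(\cdot\mid\bA,\bL)$ from time $t_{k-1}$ to time $t_k$. Define the signed weight
\begin{equation}\label{eq:weight}
\omega_v=\exp\Big(\sum_\alpha\int_0^1(Z_t\delta^\alpha_t-v^\alpha_t)\,dt\Big)
\prod_{k=1}^N\frac{Z_{t_k}c_k+(1-Z_{t_k})(1-c_k)}{f_k(Z_{t_k}\mid Z_{t_{k-1}})}.
\end{equation}
The numerators extrapolate linearly in the IV, as do the discrete-time weights of \citet{xu2022}.

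\begin{lemma}\label{lem:weights}
Under Assumptions \ref{as:outcome}--\ref{as:relevance}, the weight $\omega_v$ is integrable and is determined almost surely by the observed data and their law. For every bounded measurable $h$,
\begin{equation}\label{eq:added}
\EE\big(\omega_v\,h(\bA)\,Y\big)=\EE\int h(\ba)\,y(\ba,U)\,p_{\lambda+v}(\ba)\,\mu(d\ba).
\end{equation}
\end{lemma}

In the weighted population, treatment switches at rate $\lambda+v$. This is an incremental intervention, in the spirit of \citet{kennedy2019}, applied to an intensity that is never observed. The population is still confounded. But a Poisson count with mean $K$ fluctuates by $\sqrt K$, which hides a bounded number of further events. If switches can be added at a high rate, and each can be quickly undone, the confounded switches become statistically invisible.

Call a level $j$ \emph{controlled} if every switch $(j,k)\in G$ lies on a directed cycle of $D$. Let $\ba^*$ be a path that visits only controlled levels, and let $S$ be the strongly connected component of $0$ in $D$. By induction along $\ba^*$, every level it visits is in $S$, and every switch out of such a level belongs to $D$ and ends in $S$. For distinct $i,j\in S$, fix a shortest path in $D$ from $i$ to $j$ and call its first step the \emph{return switch} from $i$ toward $j$. It also ends in $S$. For $K\ge1$ and available $\alpha$, set
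\begin{equation}\label{eq:v}
v^\alpha_t=
\begin{cases}
K&\text{if }a_{t-}=a^*_{t-},\\
K^2&\text{if $\alpha$ is the return switch from $a_{t-}$ toward $a^*_{t-}$},\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:identification}
Suppose that Assumptions \ref{as:outcome}--\ref{as:mean} hold and that $\ba^*$ visits only controlled levels. With $v$ given by (\ref{eq:v}),
\[
\big|\EE(\omega_vY)-m(\ba^*)\big|\le CK^{-1/2},
\]
where $C$ depends only on $M$, $d$ and the number of switches of $\ba^*$. In particular, $m(\ba^*)$ is identified.
\end{theorem}

The function $y(\cdot,u)$ may be discontinuous, so it would not be enough to keep the weighted population close to $\ba^*$. The proof also shows that its treatment path is nearly independent of $U$ in total variation.

\section{Converse}\label{sec:converse}

The condition of Theorem \ref{thm:identification} cannot be weakened, even under a parametric MSMM.

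\begin{theorem}\label{thm:converse}
If level $j$ is not controlled, there are two laws satisfying Assumptions \ref{as:outcome}--\ref{as:mean} and model (\ref{eq:msmm}) that give the same distribution of the observed data, one with $\beta=0$ and the other with $\beta_j=1/25$ and all remaining coefficients zero.

Consequently, $m(\ba^*)$ is identified throughout the model if and only if $\ba^*$ visits only controlled levels. The parameter $\beta$ is identified throughout the model if and only if $D=G$ and this graph is strongly connected.
\end{theorem}

\begin{example}[Starting and stopping]
For a binary treatment that can be started and stopped, the only cycle uses both switches. The effect of cumulative exposure is therefore identified exactly when the IV affects both rates. Now add a third, permanent level, such as surgery, that can be reached only from level $1$. Level $0$ remains controlled and level $1$ does not, so the never-treated path is the only one whose mean is identified.
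\end{example}

\begin{example}[Treatment initiation]\label{ex:initiation}
Let $G=D=\{(0,1)\}$, and index paths by the initiation time $t$, with $t=1$ meaning never. On any grid, the weights of \citet{michael2020}, multiplied up to initiation, identify every $m(t)$. In continuous time level $0$ is not controlled, and no $m(t)$ is identified.

The failure can be seen in a smooth model. Let $U$ be uniform on $\{1,2,3\}$, let the initiation hazard be $U+Z_{t-}$, and let $Y=\pm1$ with
\[
y(t,u)=\theta\,w_ue^{ut},\qquad (w_1,w_2,w_3)=(1,-2,1),\qquad|\theta|\le e^{-3}.
\]
The treatment density depends on $u$ only through $(u+z_t)e^{-ut}$, or through $e^{-u}$ if $t=1$. Since $\sum_uw_u=\sum_uuw_u=0$, we have $\EE(Y\mid\bA,\bZ)=0$ for every $\theta$. Yet $m(t)=\theta e^t(e^t-1)^2/3$.

The IV does identify the effect of \emph{hastening} treatment. By Lemma \ref{lem:weights}, $\EE(\omega_vY)$ is the mean outcome when treatment begins at the earlier of its natural time, with hazard $\lambda$, and an independent time with hazard $v$. If $v$ vanishes near time $0$, these weights are bounded. The asymmetry resembles that of the multiplicative IV model of \citet{liu2025}, which identifies the effect in only one treatment group. An IV that is additive on the hazard is multiplicative on the probability of remaining untreated.
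\end{example}

\section{Estimation}\label{sec:estimation}

Suppose now that $\beta$ is identified, that is, every level is controlled. Let $\cB(k,\eta)$ be the set of paths with at most $k$ switches and no gap shorter than $\eta$. Writing $\PP_n$ for the sample average, we use estimators of the form
\begin{equation}\label{eq:estimator}
\widehat m=\PP_n\big(\omega_v\,\{\bA\in\cB(k,\eta)\}\,Y\big).
\end{equation}
We also consider a stronger version of Assumption \ref{as:mean}, under which a brief change of treatment has a small effect in every stratum of $U$.

\begin{assumption}[Continuity within strata]\label{as:individual}
$|y(\ba,u)-y(\ba',u)|\le M\dist(\ba,\ba')$ for all $u$.
\end{assumption}

Fix a path $\ba^*$. Let $R_n=\inf_{\widehat m}\sup\EE|\widehat m-m(\ba^*)|$, where the supremum is over laws satisfying Assumptions \ref{as:outcome}--\ref{as:mean} and the infimum is over all estimators, which may use the true $\delta$ and $\rho$. Let $R_n'$ be the same quantity with Assumption \ref{as:individual} added.

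\begin{theorem}\label{thm:rates}
If every level is controlled, there are constants $c,C>0$ such that, for all large $n$,
\begin{gather}
c\sqrt{\frac{\log\log n}{\log n}}\le R_n\le C\sqrt{\frac{\log\log n}{\log n}},\label{eq:rate1}\\[4pt]
\exp\big(-C\sqrt{\log n\log\log n}\big)\le R_n'\le\exp\big(-c\sqrt{\log n\log\log n}\big).\label{eq:rate2}
\end{gather}
Estimators of the form (\ref{eq:estimator}) attain the upper bounds. The same bounds hold for each coefficient of model (\ref{eq:msmm}). The lower bounds hold even when there are no covariates, $\delta=\rho=1$, and all other coefficients are known to be zero.
\end{theorem}

Rate (\ref{eq:rate1}) has a simple interpretation. The IV gives access to $\lambda$ only at a subject's switch times, whereas removing the confounding requires the integral of $\lambda$. The largest number of switches among $n$ subjects is of order $k=\log n/\log\log n$, and Monte Carlo integration with $k$ points has error $k^{-1/2}$. Our lower bound adapts the random-sign construction that \citet{bakhvalov1959} used for numerical integration. One consequence is that no weights with uniformly bounded variance are unbiased for $\beta$, since they would give the rate $n^{-1/2}$.

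\begin{remark}[Estimated weights]\label{rem:nuisance}
The upper bounds persist if $\delta$ and $\rho$ are replaced by estimates with uniform error at most $n^{-\gamma}$, for any fixed $\gamma>0$.
\end{remark}

\begin{remark}[Fine grids]\label{rem:grid}
The lower bound in (\ref{eq:rate1}) also holds in the discrete-time model of \citet{michael2020}, with a binary treatment, $T\ge n^2$ time points, switching probabilities between $1/T$ and $4/T$, and an IV drawn by a fair coin at every time point. The difficulty is thus present on fine grids as well as in the limit.
\end{remark}

\section{Continuous treatment}\label{sec:continuous}

Let the treatment now be a real-valued dose, with $A_0=0$. In place of Assumptions \ref{as:ict} and \ref{as:relevance} we suppose the following.

\begin{assumption}[Independent compliance type for a dose]\label{as:diffusion}
For bounded measurable functions $b$ and $\delta$, with $\delta$ nowhere zero,
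\[
dA_t=\big(b_t(\bA_{t-},U)+Z_{t-}\,\delta_t(\bA_{t-},\bL_{t-})\big)\,dt+dB_t,
\]
where $B$ is a Brownian motion in the filtration generated by $U$ and the history of $(\bA,\bZ)$.
\end{assumption}

Like Assumption \ref{as:ict}, this says that the change the IV makes to the generator of the treatment process does not involve $U$.

\begin{theorem}\label{thm:diffusion}
Under Assumptions \ref{as:outcome}, \ref{as:iv} and \ref{as:diffusion}, the law of the observed data determines $m(\ba)$ for Wiener-almost every path $\ba$. If $m$ is continuous in the uniform norm, it is determined at every continuous path starting from $0$.
\end{theorem}

The proof shows that variation in the IV path reveals the Laplace functional of the latent drift $b$, jointly with the outcome mean. No subject's drift is recovered, but this joint distribution suffices to compute what inverse weighting by the latent treatment density would give.

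\begin{example}[Gaussian increments]
In the discrete-time analogue, each increment is normal with mean $(b+Z_t\delta)/T$ and variance $1/T$. The difference of densities $\Delta_t$ has exactly one zero, at $(b+\delta/2)/T$. It is therefore free of $U$ only if $b$ is, so the condition of \citet{michael2020} fails on every grid unless there is no unmeasured confounding. \citet{chen2026} likewise note that linear first stages can violate that condition. This is the reverse of Example \ref{ex:initiation}.
\end{example}

\section{Discussion}\label{sec:discussion}

Under independent compliance type, the choice of time grid is part of the identifying assumption. When decisions occur on a few real occasions, such as the two deliveries in the application of \citet{michael2020}, our results raise no concern. When the grid only approximates a process of starting and stopping, identification requires that the IV be able both to induce and to undo each switch, and estimation is slow even then. In such studies, effects of added switches, as in Example \ref{ex:initiation}, are more accessible targets than the means of fixed paths.

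Three questions remain. First, we have not found the constant in the exponent of (\ref{eq:rate2}). Second, our lower bounds use latent intensities that vary rapidly in time, and it would be useful to know the rates when they are smooth. Third, Theorem \ref{thm:diffusion} comes with no rate of estimation, and it does not cover a vector of doses moved by a single IV.

\begin{thebibliography}{99}

\bibitem[Andersen et~al.(1993)]{andersen1993}
Andersen, P.~K., \O.~Borgan, R.~D. Gill, and N.~Keiding (1993).
\emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Bakhvalov(1959)]{bakhvalov1959}
Bakhvalov, N.~S. (1959). On the approximate calculation of multiple integrals.
English translation in \emph{Journal of Complexity} 31 (2015), 502--516.

\bibitem[Chen et~al.(2025)]{chen2025}
Chen, S., P.~Zhang, and Y.~Cui (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

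\bibitem[Chen et~al.(2026)]{chen2026}
Chen, S., P.~Zhang, and Y.~Cui (2026). Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471.

\bibitem[Cui et~al.(2023)]{cui2023}
Cui, Y., H.~Michael, F.~Tanser, and E.~J. Tchetgen~Tchetgen (2023). Instrumental variable estimation of the marginal structural Cox model for time-varying treatments. \emph{Biometrika} 110, 101--118.

\bibitem[Jacod(1975)]{jacod1975}
Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 31, 235--253.

\bibitem[Kennedy(2019)]{kennedy2019}
Kennedy, E.~H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association} 114, 645--656.

\bibitem[Liu et~al.(2025)]{liu2025}
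Liu, J., C.~Park, Y.~Lee, Y.~Zhang, M.~Yu, J.~M. Robins, and E.~J. Tchetgen~Tchetgen (2025). The multiplicative instrumental variable model. arXiv:2507.09302.

\bibitem[Michael et~al.(2020)]{michael2020}
Michael, H., Y.~Cui, S.~A. Lorch, and E.~J. Tchetgen~Tchetgen (2020). Instrumental variable estimation of marginal structural mean models for time-varying treatment. arXiv:2004.11769.

\bibitem[Pennig et~al.(2026)]{pennig2026}
Pennig, L., S.~W. Mogensen, and N.~Kilbertus (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

\bibitem[Robins(1997)]{robins1997}
Robins, J.~M. (1997). Marginal structural models. \emph{Proceedings of the American Statistical Association, Section on Bayesian Statistical Science}, 1--10.

\bibitem[R{\o}ysland(2011)]{roysland2011}
R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli} 17, 895--915.

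\bibitem[Sun and Crawford(2022)]{sun2022}
Sun, J. and F.~W. Crawford (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.

\bibitem[Tchetgen~Tchetgen et~al.(2018)]{tchetgen2018}
Tchetgen~Tchetgen, E.~J., H.~Michael, and Y.~Cui (2018). Marginal structural models for time-varying endogenous treatments: a time-varying instrumental variable approach. arXiv:1809.05422.

\bibitem[Wang and Tchetgen~Tchetgen(2018)]{wang2018}
Wang, L. and E.~J. Tchetgen~Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B} 80, 531--550.

\bibitem[Xu et~al.(2022)]{xu2022}
Xu, Y., J.~Zhu, C.~Shi, S.~Luo, and R.~Song (2022). An instrumental variable approach to confounded off-policy evaluation. arXiv:2212.14468.

\bibitem[Ying and Tchetgen~Tchetgen(2023)]{ying2023}
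Ying, A. and E.~J. Tchetgen~Tchetgen (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. \emph{Biometrics} 79, 1597--1609.

\end{thebibliography}

\section{Appendix: Proof of Lemma \ref{lem:weights}}

\begin{proof}
Fix $(u,\ba)$. Write $\lambda_k,\delta_k,v_k$ for the values at the $k$th switch, and put $c_k(1)=c_k$ and $c_k(0)=1-c_k$. For $Q$-almost every $\bz$ we have $z_{t_k-}=z_{t_k}$ for all $k$, and the factors involving $\int z\delta$ cancel:
\[
\omega_v\,p_{\lambda+z\delta}(\ba)
=\exp\Big(-\sum_\alpha\int_0^1(\lambda^\alpha_t+v^\alpha_t)\,dt\Big)
\prod_{k=1}^N\frac{c_k(z_{t_k})(\lambda_k+z_{t_k}\delta_k)}{f_k(z_{t_k}\mid z_{t_{k-1}})}.
\]
Under $Q$, the vector $(z_{t_1},\dots,z_{t_N})$ has probability $\prod_kf_k>0$. Integrating over $\bz$ therefore turns the product into
\[
\prod_k\sum_{z\in\{0,1\}}c_k(z)(\lambda_k+z\delta_k)=\prod_k(\lambda_k+v_k),
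\]
and the integral is $p_{\lambda+v}(\ba)$. The same calculation with absolute values gives at most $C^N$, which is $\mu$-integrable. Equation (\ref{eq:added}) now follows from (\ref{eq:law}) and Assumption \ref{as:outcome}.

It remains to identify $\delta$ and $\rho$. For $t>0$, let $\mathcal H_t$ be generated by $\bA_{t-}$, $\bL_{t-}$ and the values $Z_{t_k}$ with $t_k<t$. Consider (\ref{eq:law}) on $[0,t)$. The factors $Q$ and $\exp(-\sum_\alpha\int z\delta^\alpha)$ involve $u$ only through $\bl_{t-}$, and the other factors involve $\bz$ only through the $z_{t_k}$. Hence, given $\mathcal H_t$, the history $\bZ_{t-}$ is independent of $U$, and $Z_{t-}$ takes each value with positive probability.

By the innovation theorem \citep[Section II.4]{andersen1993}, an intensity relative to the observed history is the conditional expectation of the full intensity given that history. The observed intensities of switch $\alpha$ and of the IV are therefore
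\[
\EE(\lambda^\alpha_t\mid\mathcal H_t)+Z_{t-}\delta^\alpha_t
\qquad\text{and}\qquad\rho_t(Z_{t-},\bA_{t-},\bL_{t-}).
\]
Evaluating these at the two values of $Z_{t-}$, given $\mathcal H_t$, determines $\delta^\alpha_t$, $\rho_t(0,\cdot)$ and $\rho_t(1,\cdot)$ outside a predictable $dt\times d\PP$-null set. Since switches have intensities, such a set almost surely contains no switch time. It therefore does not affect (\ref{eq:weight}).
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:identification}}

\begin{proof}
Let $\PP_v$ and $\EE_v$ refer to the density $p_v$, under which the path stays in $S$. Let $N^*$ be the number of switches of $\ba^*$, and let $X$ count the switches of $\bA$ that are not return switches toward the current level of $\ba^*$. Their total intensity is at most $dK$.

A return switch reduces the distance in $D$ to the current level of $\ba^*$ by one. This distance starts at zero, is at most $d-1$, and can increase only at the $X+N^*$ other switches of the two paths. Hence
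\begin{equation}\label{eq:count}
N\le d(X+N^*).
\end{equation}
Return switches occur at rate $K^2$ whenever the paths differ, so
\[
K^2\,\EE_v\dist(\bA,\ba^*)\le\EE_vN\le d(dK+N^*),
\]
and $\EE_v\dist(\bA,\ba^*)\le C/K$.

Fix $u$. By (\ref{eq:jacod}),
\[
\EE_v\log\frac{p_v}{p_{\lambda+v}}
=\EE_v\sum_\alpha\int_0^1\Big(\lambda^\alpha_t-v^\alpha_t\log\big(1+\lambda^\alpha_t/v^\alpha_t\big)\Big)dt,
\]
where the second term is zero if $v^\alpha_t=0$. Each integrand is at most $M$. When the paths agree it is at most $M^2/(2K)$, since $\log(1+x)\ge x-x^2/2$ for $x\ge0$. The divergence is thus at most $dM^2/(2K)+dM\,\EE_v\dist(\bA,\ba^*)\le C/K$. By Pinsker's inequality, $\int|p_{\lambda+v}-p_v|\,d\mu\le CK^{-1/2}$ uniformly in $u$.

Apply (\ref{eq:added}) with $h$ the indicator of a set $\cB$ of paths, and replace $p_{\lambda+v}$ by $p_v$. Since $p_v$ does not involve $U$, the right side becomes $\int_\cB m\,p_v\,d\mu$. Assumption \ref{as:mean} and the bound on $\EE_v\dist(\bA,\ba^*)$ now give
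\begin{equation}\label{eq:bias}
\big|\EE\big(\omega_v\{\bA\in\cB\}Y\big)-m(\ba^*)\big|\le CK^{-1/2}+\PP_v(\bA\notin\cB).
\end{equation}
Taking $\cB$ to be the set of all paths proves the theorem.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:converse}}\label{app:converse}

All our lower bounds use the following device. Take no covariates, $\rho=1$, $\delta^\alpha=1$ for available $\alpha\in D$, and latent intensities in $[1,3]$. For a measurable function $g(\ba,u)$ with $|g|\le1$, let $P_g$ be the law in which $Y_{\ba}=\sign(g(\ba,U)-\xi)$, where $\xi$ is uniform on $[-1,1]$ and independent of $(U,\bA,\bZ)$. Then $y=g$ and Assumptions \ref{as:outcome}--\ref{as:relevance} hold. Relative to $\mu\times Q$, the observation $(\ba,\bz,\pm1)$ has density
\[
\tfrac12\,\EE\big((1\pm g(\ba,U))\,p_{\lambda+z\delta}(\ba)\big).
\]
So $P_g$ and $P_0$ have the same observed density at every path $\ba$ for which
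\begin{equation}\label{eq:orthogonal}
\EE\big(g(\ba,U)\,p_{\lambda+z\delta}(\ba)\big)=0\quad\text{for all }\bz.
\end{equation}
This property is unchanged when $g$ is multiplied by a function of $\ba$.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\alpha^*$ be a switch out of $j$ that lies on no cycle of $D$. Let $U=(V,\Theta)$ have independent components, uniform on $\{1,2,3\}$ and on $[0,2\pi)$. For available switches set
\[
\lambda^\alpha_t=
\begin{cases}
V&\text{if }\alpha\notin D,\\
2+\sin(\Theta+\log\sigma_t)&\text{if }\alpha=\alpha^*\in D,\\
2&\text{otherwise,}
\end{cases}
\]
where $\sigma_t$ is the time spent at level $j$ before $t$. For each path with $\tau=\tau_j(\ba)>0$ we construct $g_0$ satisfying (\ref{eq:orthogonal}), with $|g_0|\le1$ and $\EE g_0\ge\tau/25$. We then put $g=\tau g_0/(25\,\EE g_0)$, and $g=0$ when $\tau=0$. The laws $P_g$ and $P_0$ have the required properties. Let $\nu$ be the number of switches of $\ba$ outside $D$.

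\emph{Case 1: $\nu\ge1$ or $\alpha^*\notin D$.} The density $p_{\lambda+z\delta}(\ba)$ is $\pi(V)$ times a factor free of $V$. Here $\pi(x)=x^\nu e^{-xs}$, and $s$ is the sum, over switches outside $D$, of the time for which each is available. Let $x_-$ and $x_+$ minimize and maximize $\pi$ on $\{1,2,3\}$, put $r=\pi(x_-)/\pi(x_+)$, and take
\[
g_0=\{V=x_-\}-r\{V=x_+\}.
\]
Then (\ref{eq:orthogonal}) holds and $\EE g_0=(1-r)/3$. If $\nu\ge1$, then $r^2\le\pi(1)\pi(3)/\pi(2)^2\le3/4$, so $\EE g_0>1/25$. If $\nu=0$ and $\alpha^*\notin D$, then $s\ge\tau$ and $r=e^{-2s}$, so $\EE g_0\ge(1-e^{-2})\tau/3$.

\emph{Case 2: $\nu=0$ and $\alpha^*\in D$.} After making switch $\alpha^*$ the path cannot revisit $j$, for that would put $\alpha^*$ on a cycle of $D$. So $\alpha^*$ occurs at most once, and only when $\sigma_t=\tau$. Let $\Phi=\Theta+\log\tau$, which is uniform modulo $2\pi$, and let
\[
H=\int_0^\tau\sin(\Theta+\log x)\,dx=\tfrac\tau2(\sin\Phi-\cos\Phi).
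\]
The density depends on $\Theta$ only through a factor $e^{-H}$, or $e^{-H}(2+z_{t_k}+\sin\Phi)$ if $\alpha^*$ occurs at $t_k$. Take $g_0=-e^{H-1}\cos\Phi$. Then $|g_0|\le1$, and (\ref{eq:orthogonal}) holds because $\cos\Phi$ and $\cos\Phi\sin\Phi$ have mean zero. Averaging over the symmetry $\Phi\mapsto\pi-\Phi$ gives
\[
\EE g_0=e^{-1}\,\EE\Big(e^{(\tau/2)\sin\Phi}\cos\Phi\,\sinh\big(\tfrac\tau2\cos\Phi\big)\Big)\ge e^{-3/2}\,\frac\tau4\ge\frac\tau{25}.
\]

This proves the first assertion. A path spends positive time at each level it visits, so the criterion for $m(\ba^*)$ follows from this assertion and Theorem \ref{thm:identification}. Since every level is reachable from $0$, all levels are controlled exactly when $D=G$ is strongly connected. In that case choose, for each level, a path that spends nearly all its time there. The vectors $(\tau_j)_j$ of these $d$ paths are linearly independent, so $\beta$ is a fixed linear function of $d$ identified means.
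\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:rates}}

We use two facts about a counting process with intensity at most $\Lambda$. Its total count is stochastically smaller than a Poisson variable with mean $\Lambda$, and so reaches $k$ with probability at most $\Lambda^k/k!$. Also, by successive conditioning, any $q$ specified gaps all exist and are shorter than $\eta$ with probability at most $(\Lambda\eta)^q$.

\subsection{Upper bounds}

Let $0\le v\le K^2$ and $\eta=K^{-4}$, with $K\ge2$. On $\cB(k,\eta)$ we have $|c_i|\le MK^2$ and $f_i\ge\eta e^{-M}/M$ at every switch, and the exponential in (\ref{eq:weight}) is at most $e^{dM}$. Thus, for $k\ge1$,
\begin{equation}\label{eq:size}
|\omega_v|\le K^{Ck}\quad\text{on }\cB(k,\eta).
\end{equation}

For (\ref{eq:rate1}), take $v$ as in (\ref{eq:v}) and $k=d(2dK+N^*)$. By (\ref{eq:count}) and Chebyshev's inequality for a Poisson variable with mean $dK$, we have $\PP_v(N>k)\le1/(dK)$. One of the first $k$ gaps is shorter than $\eta$ with probability at most $k\,dK^2\eta\le C/K$. By (\ref{eq:bias}), the bias of (\ref{eq:estimator}) is at most $CK^{-1/2}$. Choose $K=\lfloor c\log n/\log\log n\rfloor$, with $c$ so small that the bound in (\ref{eq:size}) is at most $n^{1/4}$. The standard deviation is then at most $n^{-1/4}$, which proves the upper bound.

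For (\ref{eq:rate2}), replace the first line of (\ref{eq:v}) by zero. Fix $u$ and consider the process with density $p_{\lambda+v}$. Inequality (\ref{eq:count}) still holds, and the switches counted by $X$ now have total intensity at most $dM$. Return switches have intensity at least $K^2$ when the paths differ, so the mean of $\dist(\bA,\ba^*)$ is at most $C/K^2$. With $k=d(q+N^*)$, the path falls outside $\cB(k,\eta)$ with probability at most $(dM)^q/q!+k(dM+K^2)\eta$. By (\ref{eq:added}) and Assumption \ref{as:individual}, the bias is at most
\[
(dM)^q/q!+Cq/K^2.
\]
Take $K=q^q$. For large $q$ the bias is at most $\exp(-\frac12q\log q)$, and the bound in (\ref{eq:size}) is at most $\exp(Cq^2\log q)$. Choosing $q=\lfloor c\sqrt{\log n/\log\log n}\rfloor$ with $c$ small makes the latter at most $n^{1/4}$ and proves the upper bound.

Both bounds pass to $\beta$, which is a fixed linear function of $d$ means.

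\subsection{Lower bounds}

We use the laws $P_g$ of Section \ref{app:converse}. Divide $[0,1]$ into $J$ equal cells, and let $i(t)$ be the cell containing $t$. Let $U=(s_1,\dots,s_J)$ consist of independent uniform signs, with average $\bar s$. For available switches set
\[
\lambda^\alpha_t=2+s_{i(t)}/d_t,
\]
where $d_t\ge1$ is the number of switches available at $t$. The total intensity is at most $4d$, and
\begin{equation}\label{eq:psi}
p_{\lambda+z\delta}(\ba)=e^{-\bar s}\,\psi(\ba,\bz,U),
\end{equation}
where $\psi$ depends on $U$ only through the signs of cells that contain a switch.

Suppose that $\EE g(\ba,U)=\epsilon\,\tau_j(\ba)$ for all paths, and that (\ref{eq:orthogonal}) holds outside a set of paths of probability at most $1/(2n)$. The laws of $n$ observations under $P_g$ and $P_0$ are then within total variation distance $1/2$. By Le Cam's two-point argument, every estimator of $\beta_j$ has mean absolute error at least $\epsilon/4$ under one of them. For $m(\ba^*)$, take $j=0$ and multiply this bound by $\tau_0(\ba^*)>0$. It remains to construct $g$.

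\emph{Lower bound in (\ref{eq:rate1}).} Let $k=\lceil2\log n/\log\log n\rceil$ and $J=2k$. For large $n$ we have $\PP(N>k)\le(4d)^k/k!\le1/(2n)$. If $N\le k$, let $I$ consist of the first $k$ cells without a switch, and put
\[
\zeta=J^{-1}\sum_{i\in I}s_i,\qquad g_0=e^{\bar s-1}\sign\zeta,
\]
with $\sign0=0$. Since $\zeta$ is symmetric and independent of $\psi$, (\ref{eq:psi}) gives (\ref{eq:orthogonal}). Moreover,
\[
\EE g_0=e^{-1}\,\EE e^{\bar s-\zeta}\;\EE\sinh|\zeta|
\ge e^{-1}\EE|\zeta|\ge\frac{\sqrt{k/3}}{2ek}\ge\frac1{10\sqrt k},
\]
where we used $\EE|\zeta|\ge(\EE\zeta^2)^{3/2}/(\EE\zeta^4)^{1/2}$ and $\EE\zeta^4\le3(\EE\zeta^2)^2$. If $N>k$, put $g_0=1$. Then $g=\epsilon\tau_jg_0/\EE g_0$ has the required properties, with $\epsilon=1/(10\sqrt k)$.

\emph{Lower bound in (\ref{eq:rate2}).} Now $g$ must also be Lipschitz. Let
\[
q=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\quad k=\lceil\log n\rceil,\quad
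J=k(2q+1),\quad\eta=\frac{(4n)^{-1/q}}{4dk}.
\]
Group the cells into $k$ blocks of $2q+1$ consecutive cells. Let $\chi_b$ be the product of the signs in block $b$, and put
\[
\kappa=\EE(e^{\bar s}\chi_b)=\sinh(1/J)^{2q+1}\cosh(1/J)^{J-2q-1}\in[J^{-2q-1},e].
\]
Let $x_b(\ba)$ be the time in block $b$ that the path spends away from the level it occupies longest in that block. Define
\[
\phi_b=\max(1-x_b/\eta,0),\qquad w_b=\frac{\phi_b}{\max(1,\sum_{b'}\phi_{b'})},\qquad
g_0=\kappa+\sum_bw_b\,(e^{\bar s}\chi_b-\kappa).
\]
For every path, $\EE g_0=\kappa$ and $|g_0|\le e$. We have $\sum_b|\phi_b(\ba)-\phi_b(\ba')|\le\dist(\ba,\ba')/\eta$, and the map $\phi\mapsto w$ is $2$-Lipschitz in the $\ell_1$ norm. Hence $g_0$ is $(4e/\eta)$-Lipschitz in the path. The function $g=\eta\tau_jg_0/(5e)$ is therefore bounded by $1$ and $1$-Lipschitz, and its mean is $\epsilon\tau_j$ with $\epsilon=\eta\kappa/(5e)$.

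Consider a path with $N<k$ and with fewer than $q$ gaps shorter than $\eta$. For large $n$, the remaining paths have probability at most
\[
\frac{(4d)^k}{k!}+\binom kq(4d\eta)^q\le\frac1{2n}.
\]
Since $N<k$, some block has no switch, and there $\phi_b=1$. So $\sum_bw_b=1$ and $g_0=e^{\bar s}\sum_bw_b\chi_b$. Suppose that $w_b>0$ and that every cell of block $b$ contains a switch. The block then contains $2q$ consecutive gaps. Adjacent gaps are spent at different levels, so at least $q$ of them are spent away from the level occupied longest. Each of these has length at most $x_b<\eta$, a contradiction. Every block with $w_b>0$ thus has a cell without a switch, so that $\EE(\chi_b\psi)=0$. This gives (\ref{eq:orthogonal}). Finally,
\[
\log(1/\epsilon)\le\frac{\log(4n)}q+\log(20edk)+(2q+1)\log J=O\big(\sqrt{\log n\log\log n}\big).
\]
This completes the proof of Theorem \ref{thm:rates}.\qed

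\subsection{Details for Remarks \ref{rem:nuisance} and \ref{rem:grid}}

For Remark \ref{rem:nuisance}, truncate the estimates so that $\rho$, and $|\delta|$ on $D$, lie in $[1/M,M]$, and set $\delta=0$ off $D$. A uniform error $n^{-\gamma}$ in $\rho$ changes each transition probability by $O(n^{-\gamma})$. On $\cB(k,\eta)$, each of the at most $k+1$ factors in (\ref{eq:weight}) is therefore bounded by $K^C$ and changes by at most $K^Cn^{-\gamma}$. The weight changes by at most $K^{C'k}n^{-\gamma}$. This is at most $n^{-\gamma/2}$ once the constant $c$ in the choice of $K$ or $q$ is reduced.

For Remark \ref{rem:grid}, use the construction for (\ref{eq:rate1}) with $d=2$, and let treatment switch at time point $t$ with probability $(2+s_{i(t/T)}+Z_t)/T$. A time point without a switch contributes $-(2+s_{i(t/T)}+z_t)/T+O(T^{-2})$ to the log-likelihood. If $N\le k$, the sum of $s_{i(t/T)}/T$ over these time points is $\bar s+O(k/T)$. So (\ref{eq:psi}) holds up to a factor $1+O(k/T)$, uniformly in $\bz$ and $U$. Also $\PP(N>k)\le\binom Tk(4/T)^k\le1/(2n)$. The total variation distance between the two samples is then at most $1/2+O(nk/T)=1/2+o(1)$, and the two-point argument applies as before.

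\section{Appendix: Proof of Theorem \ref{thm:diffusion}}

\begin{proof}
Let $\WW$ be Wiener measure, and write $\cE(\phi)=\exp(\int_0^1\phi\,dA-\frac12\int_0^1\phi^2dt)$. Under the reference law $P_U(du)\,\WW(d\ba)\,Q(d\bz\mid\ba,\bl)$, the dose is a Brownian motion in the full filtration, because the IV rates depend only on the past. By Girsanov's theorem, the true law has density $\cE(b+Z\delta)$ relative to this one. Let $P^0$ be the law with density $\cE(b)$, and let $\EE^0$ be its expectation. For bounded measurable $h$,
\begin{equation}\label{eq:oracle}
\int h\,m\,d\WW=\EE^0\big(h(\bA)\,y(\bA,U)/\cE(b)\big).
\end{equation}
We show that the right side is identified.

Put $X_t=\int_0^t\delta\,dA$, a continuous process that is a function of $(\bA,\bL)$. For a binary step function $z$,
\[
\cE(b+z\delta)=\cE(b)\,\exp\Big(\int z\,dX-\frac12\int z\delta^2dt\Big)\exp\Big(-\int z\delta b\,dt\Big).
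\]
Let $\gamma>0$ be the density of the $P^0$-law of $(\bA,\bL)$ relative to its observed law. For $r=0,1$ and $z\in L^2[0,1]$, define, using a regular conditional distribution,
\[
F_r(z)=\gamma\;\EE^0\Big(y(\bA,U)^r\exp\Big(-\int z\delta b\,dt\Big)\Bigm|\bA,\bL\Big).
\]
Under $P^0$, the law of $\bZ$ given $(\bA,U)$ is $Q(\cdot\mid\bA,\bL)$. By Assumption \ref{as:outcome}, the observed signed measure $\EE(Y^r\{\bZ\in\cdot\}\mid\bA,\bL)$ therefore has $Q$-density
\begin{equation}\label{eq:observed}
\exp\Big(\int z\,dX-\frac12\int z\delta^2dt\Big)F_r(z).
\end{equation}

Take a second model, marked by primes, with the same observed law. The IV intensity is a function of the observed past, and by (\ref{eq:observed}) the variable $Z_{t-}$ takes both values given $(\bA,\bL)$ for $t>0$. Hence $Q=Q'$ almost surely. For almost every $(\bA,\bL)$, the two versions of (\ref{eq:observed}) then agree for $Q$-almost every $z$. Both are continuous in the jump times of $z$, and $Q$ has a positive density for each number of jumps. They therefore agree for every binary step function $z$.

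Since $b$ and $\delta$ are bounded, $\log F_0(z)$ and $\log F_0'(z)$ are bounded over these $z$. It follows that $\int z\,d(X-X')$ is bounded over them as well, so $X-X'$ has finite variation. Its quadratic variation $\int(\delta-\delta')^2dt$ must then vanish. Thus $\delta=\delta'$ almost everywhere, $X=X'$, and $F_r=F_r'$ on binary step functions.

Every step function with values in $[0,1]$ is a weak $L^2$ limit of binary step functions. By bounded convergence, $F_r=F_r'$ on these functions too. Take $z$ equal to $x_i\in[0,1]$ on the $i$th interval $I_i$ of a finite partition. Then $F_r$ is the Laplace transform, on a cube, of a compactly supported signed measure, namely the conditional $P^0$-law of $(\int_{I_i}\delta b\,dt)_i$ weighted by $\gamma y^r$. Such a transform is entire, so its values on the cube determine the measure. Integrals over intervals generate the Borel sets of $L^2[0,1]$, and $\delta$ is a nowhere vanishing function of $(\bA,\bL)$. Integrating over the observed law of $(\bA,\bL)$, we conclude that the measures
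\begin{equation}\label{eq:joint}
\EE^0\big(y(\bA,U)^r\{(\bA,b)\in\cdot\}\big),\qquad r=0,1,
\end{equation}
on $C[0,1]\times L^2[0,1]$ are the same in the two models.

Finally, $\int b\,dA$ is the limit in $P^0$-probability, as $J\to\infty$, of
\[
\sum_{i=1}^{J-1}\Big(J\int_{(i-1)/J}^{i/J}b_t\,dt\Big)\big(A_{(i+1)/J}-A_{i/J}\big).
\]
By (\ref{eq:joint}) with $r=0$, one subsequence converges almost surely in both models, so $\cE(b)$ is the same function of $(\bA,b)$ in both. By (\ref{eq:joint}) with $r=1$, the right side of (\ref{eq:oracle}) is then the same in both. Hence $m=m'$ Wiener-almost everywhere. The last assertion follows because Wiener measure has full support among continuous paths starting from $0$.
\end{proof}

\end{document}
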